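# Near-Optimal Learning of Submodular Functions via Leverage Scores and Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular functions are the standard model of diminishing returns in economics and machine learning, and they often have to be learned from data. Balcan and Harvey (2011) showed that a monotone submodular function on $n$ items can be learned from random examples, under any distribution, to within a factor of $O(\sqrt n)$. They also proved a lower bound of $\tilde\Omega(n^{1/3})$ and left the gap open. We show that the correct exponent is $1/3$. Our algorithm, *Shapley Sketch*, runs in polynomial time and achieves the factor $8n^{1/3}$ from a near-linear number of examples. The same construction gives every monotone submodular function a sketch of near-linear size that is accurate to within $\tilde O(n^{1/3})$ on all sets, which settles the exponent for sketching too. The approach has parallels with Leverage SHAP (Musco & Witter, 2025). We replace an exponentially large family of sets by a short design with closed-form leverage scores, and then fit a linear model to Shapley values computed from that design. We also show that the best factor achievable on all sets with polynomially many value queries is $\Theta(\sqrt{n/\log n})$.

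## 1 Introduction

Many decisions depend on the value of a set of items, such as a bundle of goods, a group of sensors, or a collection of training examples. These values often exhibit diminishing returns: an item adds less to a large set than to a small one. Formally, a function $f:2^{[n]}\to\mathbb R_{\ge0}$ is *submodular* if

$$f(S\cup\{i\})-f(S)\ \ge\ f(T\cup\{i\})-f(T)\qquad\text{for all } S\subseteq T \text{ and } i\notin T,$$

and *monotone* if $f(S)\le f(T)$ whenever $S\subseteq T$. Such a function has $2^n$ values, of which we typically observe very few.

Balcan and Harvey (2011) introduced the *probably mostly approximately correct* (PMAC) model to study how well the other values can be predicted. The learner receives examples $(S,f(S))$, with the sets drawn independently from an unknown distribution $\mathcal D$. It learns $f$ with *factor* $\alpha$ if, with probability $1-\delta$, its hypothesis $h$ satisfies

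$$\Pr_{S\sim\mathcal D}\big[\,h(S)\le f(S)\le\alpha\,h(S)\,\big]\ \ge\ 1-\epsilon. \tag{1}$$

A related question is how well $f$ can be compressed. An *$\alpha$-sketch* of $f$ is a function $h$ with a polynomial-size description such that $h(S)\le f(S)\le\alpha h(S)$ for every $S$ (Badanidiyuru et al., 2012).

### 1.1 Learning with Linear Surrogates

The standard approach to both problems rests on a theorem of Goemans et al. (2009): a monotone submodular function with $f(\emptyset)=0$ is within a factor $\sqrt n$ of the square root of a linear function. This yields a sketch. It also reduces PMAC learning with factor $O(\sqrt n)$ to learning a halfspace (Balcan & Harvey, 2011).

In the other direction, Balcan and Harvey constructed matroids whose ranks can be made large or small independently on superpolynomially many sets. It follows that the factor $o(n^{1/3}/\log n)$ cannot be achieved from polynomially many examples, or by sketches of polynomial size. They asked for the gap to be closed. To our knowledge, neither exponent has been improved since, even for learners with unlimited running time.

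Halfspaces in the indicator vector of $S$ cannot close it. Split the items into $\sqrt n$ blocks of size $\sqrt n$, and let $f(S)$ count the blocks that $S$ meets. A random block has value $1$. A set containing one random item from each block has value $\sqrt n$. The two random sets have the same expected indicator vector, so no halfspace separates them.

### 1.2 Our Contributions

Our approach has parallels with the Leverage SHAP estimator of Musco and Witter (2025). They treat the Shapley values of a set function as the solution of a regression problem with one row per subset. Symmetry gives the leverage scores of this exponentially tall matrix a closed form, and a near-linear number of rows can then stand in for all the others.

We consider the exponentially many sets of value at most a threshold $\lambda$. We represent them by a *design* of at most $2n$ sets, under which each of them has leverage $O(n)$. Checking the leverage of a new set is a halfspace test, and it recovers the factor $O(\sqrt n)$.

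The improvement comes from a second test. For a new set $S$, consider the game on $S$ in which a coalition is worth the fraction of design sets that it meets. A weighted Shapley value of this game has a closed form, and we use it as the feature vector of $S$. We prove that, among sets of small leverage, one linear function of these features separates value at most $\lambda$ from value above $4n^{1/3}\lambda$.

**Theorem 1.1.** *Let $f$ be non-negative, monotone and submodular, let $\mathcal D$ be any distribution, and let $\epsilon,\delta\in(0,1)$. Given*

$$m=O\!\left(\frac{n\log n\,\log(n/\epsilon)+\log(1/\delta)}{\epsilon}\right)$$

*random examples, Shapley Sketch returns a hypothesis that, with probability $1-\delta$, satisfies Equation 1 with $\alpha=8n^{1/3}$. Training and prediction take time polynomial in $n$, $m$ and the bit length of the labels.*

The learner makes no queries to $f$ and knows nothing about $\mathcal D$. Running it on all $2^n$ sets produces a sketch.

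**Theorem 1.2.** *Every monotone submodular $f$ with $f(\emptyset)=0$ has an $8n^{1/3}$-sketch of $O(n^2\log n)$ bits, and an $O((n\log n)^{1/3})$-sketch of $O(n\log^2n)$ bits. Each sketch also stores the $n$ singleton values rounded to powers of two, and each can be evaluated in polynomial time.*

The factor $8n^{1/3}$ is optimal in both theorems up to $O(\log n)$. The lower bound uses matroid rank functions, so the exponent is also $1/3$ for matroids and for gross substitutes valuations.

Our sketches take exponential time to build. Superpolynomial time is unavoidable, because polynomially many value queries cannot give a factor $o(\sqrt{n/\log n})$ on all sets (Svitkina & Fleischer, 2011). The best upper bound we know of in that model is the deterministic $O(\sqrt n\log n)$ of Goemans et al. (2009). Sampling marginal contributions, as one does to estimate Shapley values, closes this gap for randomized algorithms.

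**Theorem 1.3.** *There is a randomized polynomial-time algorithm that, given value queries to a monotone submodular $f$ with $f(\emptyset)=0$, returns an $O(\sqrt{n/\log n})$-sketch with probability at least $1-2^{-n}$.*

### 1.3 Related Work

**Learning and Sketching Valuations.** For the larger classes of XOS and subadditive functions, the optimal factor is $\tilde\Theta(\sqrt n)$ (Badanidiyuru et al., 2012; Balcan et al., 2012). Our results therefore separate submodular functions from these classes by a polynomial factor. Cohavi and Dobzinski (2017) obtain $\tilde O(\sqrt n)$-sketches without ellipsoids by greedily extracting bundles. Our greedy design is in the same spirit, and our treatment of one value scale at a time follows this line of work. Much better factors are possible under product distributions (Balcan & Harvey, 2011; Feldman & Vondrák, 2016). Chekuri et al. (2026) study a different use of small set families, namely approximating the maximum of a submodular function.

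**Leverage Scores.** Designs under which every row has small leverage go back to Kiefer and Wolfowitz (1960). We find one with the exchange method of Fedorov (1972), analyzed as in Madan et al. (2019). The sign symmetry behind our closed form is the one that makes the ellipsoid of Goemans et al. (2009) axis-aligned. Our analysis uses the fact that exchangeable samples share a bounded total importance equally. That argument appears for matroids in Karger (1998) and for leverage scores in Cohen et al. (2015). Our approach resembles that of Musco and Witter (2025) as described above, but none of their theorems is needed. The new ingredient is the two-sided estimate in Lemma 4.2.

## 2 Background and Notation

**Notation.** We assume $n\ge2$. Vectors are bold, $\mathbf 1_S$ is the indicator vector of $S$, and $x(S)=\sum_{i\in S}x_i$. We write $(t)_+=\max(t,0)$ and $H_n=\sum_{j\le n}1/j$. A *power of two* is a number $2^j$ with $j\in\mathbb Z$. Marginal values are written $f(D\mid U)=f(D\cup U)-f(U)$, with $f(i\mid U)$ for $D=\{i\}$.

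**Preliminaries.** Throughout, $f$ is monotone and submodular with $f(\emptyset)=0$. This loses no generality in Theorem 1.1: resetting $f(\emptyset)$ to zero preserves both properties, and the learner can memorize the label of $\emptyset$ if it appears.

We use the standard inequalities (Nemhauser et al., 1978)

$$f(D\mid U')\le f(D\mid U)\le\sum_{i\in D}f(i\mid U)\qquad\text{for all } D \text{ and all } U\subseteq U'. \tag{2}$$

In particular, $f$ is subadditive. Given an ordering of a set $S$, let $S_{<i}$ be the items before $i$. The *marginal vector* of the ordering has entries $x_i=f(i\mid S_{<i})\ge0$. Telescoping and Equation 2 give

$$x(S)=f(S)\qquad\text{and}\qquad x(C)\le f(C)\ \text{ for all } C\subseteq S. \tag{3}$$

The *Shapley value* of a game is its expected marginal vector under a uniformly random ordering (Shapley, 1953). Ordering the players instead by independent exponential clocks with rates $\omega_i$ gives a *weighted Shapley value* (Kalai & Samet, 1987).

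**Definition 2.1 (Design).** A design on a set $V$ consists of subsets $A_1,\dots,A_N$ that cover $V$, together with positive probabilities $\mu_1,\dots,\mu_N$ that sum to $1$. A *draw* from the design equals $A_j$ with probability $\mu_j$. We let $p_i=\sum_{j:\,i\in A_j}\mu_j$ be the probability that a draw contains $i$.

## 3 Shapley Sketch

### 3.1 Closed Forms for the Scores and Features

Fix a design on a set $V$ of $k\ge1$ items. Let $\mathbf Z$ have one row for each index $j$ and each sign pattern $\boldsymbol\sigma\in\{\pm1\}^V$. That row is the entrywise product of $\boldsymbol\sigma$ and $\mathbf 1_{A_j}$, scaled by $\sqrt{\mu_j2^{-k}}$. The signs cancel every off-diagonal entry of the Gram matrix, so $\mathbf Z^\top\mathbf Z=\operatorname{diag}(\mathbf p)$. The *leverage* of a set $T\subseteq V$ with respect to $\mathbf Z$ is therefore

$$\ell(T)=\mathbf 1_T^\top(\mathbf Z^\top\mathbf Z)^{-1}\mathbf 1_T=\sum_{i\in T}\frac1{p_i}. \tag{4}$$

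A draw from the design has expected leverage $k$. The next lemma gives a comparable bound for every member of a given family.

**Lemma 3.1.** *Let $\mathcal L$ be a family of subsets that covers $V$. Each of the following can be computed in time polynomial in $k$ and $|\mathcal L|$.*

1. *(Exchange design.) A uniform design on $2k$ members of $\mathcal L$, with repetitions allowed, such that $\ell(A)\le2k$ for all $A\in\mathcal L$.*
2. *(Greedy design.) A partition of $V$ into subsets of members of $\mathcal L$, with $\mu_j=|A_j|/k$, such that $\ell(A)\le kH_k$ for all $A\in\mathcal L$.*

*Proof.* For the first design, start from any list of $2k$ members that covers $V$. Let $c_i$ count the listed sets that contain $i$, and let $\Pi=\prod_ic_i$. Then $\ell(A)=2k\sum_{i\in A}1/c_i$.

Suppose some $A\in\mathcal L$ has $\sum_{i\in A}1/c_i>1$. Appending $A$ to the list multiplies $\Pi$ by $\prod_{i\in A}(1+1/c_i)>2$. Let $c_i'$ be the new counts. The $2k+1$ numbers $\sum_{i\in A_j}1/c_i'$ sum to $k$, so one of them is at most $k/(2k+1)$. Deleting that set multiplies $\Pi$ by

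$$\prod_{i\in A_j}\Big(1-\frac1{c'_i}\Big)\ \ge\ 1-\sum_{i\in A_j}\frac1{c'_i}\ \ge\ \frac{k+1}{2k+1}.$$

The list therefore still covers $V$, and $\Pi$ has grown by a factor of at least $1+1/(2k+1)$. Since $1\le\Pi\le(2k)^k$, the process stops after $O(k^2\log(2k))$ exchanges.

For the second design, let $A_j$ be a largest set of the form $A\setminus(A_1\cup\dots\cup A_{j-1})$ with $A\in\mathcal L$, and continue until $V$ is covered. We use the charging argument for greedy set cover (Chvátal, 1979). Fix $A\in\mathcal L$ and list its items in reverse order of coverage. Just before the $u$th item was covered, at least $u$ items of $A$ were uncovered. The block containing that item thus has size at least $u$, so the item has $p_i\ge u/k$. Summing over $u$ gives $\ell(A)\le kH_k$. ∎

We now define the features. For $T\subseteq V$, the *coverage game* on $T$ gives a coalition $C\subseteq T$ the value $\sum_j\mu_j\mathbb 1[C\cap A_j\ne\emptyset]$. Let $\boldsymbol\psi(T)\in\mathbb R^V$ be its weighted Shapley value with rates $\omega_i=1/p_i^2$, extended by zero outside $T$.

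**Lemma 3.2.** *For every $i\in T$,*

$$\psi_i(T)=\sum_{j:\,i\in A_j}\mu_j\,\frac{\omega_i}{\omega(T\cap A_j)}. \tag{5}$$

*These entries are positive and sum to at most $1$.*

*Proof.* Item $i$ collects $\mu_j$ exactly when it is the first item of $T\cap A_j$ to arrive. This has probability $\omega_i/\omega(T\cap A_j)$. Every item lies in some $A_j$, and each $\mu_j$ is collected at most once. ∎

In the example of Section 1.1, take the blocks as the design. The features of a block sum to $1/\sqrt n$, while those of a set meeting every block sum to $1$. The two kinds of sets are now linearly separable.

### 3.2 Our Algorithm

The input is a family $\mathcal F$ of labeled sets. For learning, $\mathcal F$ is the sample. For sketching, it is $2^{[n]}$. We set $L=2n$ when using exchange designs and $L=nH_n$ when using greedy designs.

---

**Algorithm 1: Shapley Sketch**

**Input:** a family $\mathcal F$ and the values $f(S)$ for $S\in\mathcal F$.

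**Output:** a hypothesis $h$.

1. Set $r=\lceil(L/2)^{1/3}\rceil$.
2. For each item $i$, let $a_i$ be $\min\{f(S):i\in S\in\mathcal F\}$, rounded up to a power of two. A minimum of $0$ stays $0$, and an empty minimum is $\infty$. Write $a_{\max}(S)=\max_{i\in S}a_i$, with $a_{\max}(\emptyset)=0$.
3. For each power of two $\lambda$ such that $V_\lambda=\{i:a_i\le\lambda<na_i\}$ is nonempty:

   a. Apply Lemma 3.1 to $\mathcal L_\lambda=\{S\cap V_\lambda:S\in\mathcal F,\ f(S)\le\lambda\}$. Let $\ell_\lambda$ and $\boldsymbol\psi_\lambda$ be the leverage and features of the resulting design.

   b. By linear programming, find $\mathbf d\in[0,\lambda]^{V_\lambda}$ such that
   $$\frac{(f(S)-r\lambda)_+^2}{\lambda\,\ell_\lambda(T)}\ \le\ \langle\mathbf d,\boldsymbol\psi_\lambda(T)\rangle\ \le\ \frac{f(S)}r \tag{6}$$
   for every $S\in\mathcal F$ with $a_{\max}(S)\le\lambda$ and $T=S\cap V_\lambda\neq\emptyset$.

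   c. Round each entry of $\mathbf d$ up to a multiple of $\lambda/r$, and call the result $\mathbf d_\lambda$.
4. Return the hypothesis $h$ defined below.

---

A set $S$ *passes* at a power of two $\lambda$ if $a_{\max}(S)\le\lambda$ and the set $T=S\cap V_\lambda$ is either empty or satisfies

$$\ell_\lambda(T)\le L\qquad\text{and}\qquad\langle\mathbf d_\lambda,\boldsymbol\psi_\lambda(T)\rangle\le\frac{2\lambda}r. \tag{7}$$

If $a_{\max}(S)\in\{0,\infty\}$, we set $h(S)=0$. Otherwise, $h(S)$ is half of the smallest scale at which $S$ passes. This scale exists, because $S$ fails for $\lambda<a_{\max}(S)$ and passes for $\lambda\ge n\,a_{\max}(S)$.

Step 3a is valid because the example that defines $a_i$ has value at most $\lambda$ whenever $i\in V_\lambda$. Thus $\mathcal L_\lambda$ covers $V_\lambda$. Each item belongs to at most $\lceil\log_2n\rceil$ of the sets $V_\lambda$, so

$$\sum_\lambda|V_\lambda|\le n\lceil\log_2n\rceil. \tag{8}$$

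The coefficients in Equation 6 are rationals of polynomial bit length. Training therefore takes time polynomial in the size of the input. A prediction requires $O(\log n)$ evaluations of Equations 4 and 5.

## 4 Theoretical Guarantees

Theorems 1.1 and 1.2 both follow from a deterministic guarantee on the input family.

**Theorem 4.1.** *The linear programs in Algorithm 1 are feasible, and its output satisfies*

$$h(S)\le f(S)\le8\,(L/2)^{1/3}\,h(S)\qquad\text{for every } S\in\mathcal F.$$

The main task is feasibility. We show that the expected marginal values of the items, after a few draws from the design, form a valid coefficient vector. The algorithm never needs to know these marginal values.

**Lemma 4.2.** *Consider a design on $V$ with $f(A_j)\le\lambda$ for all $j$, where $\lambda>0$. For an integer $r\ge1$, let $B$ be the union of $r-1$ independent draws, and set $d_i=\mathbb E[f(i\mid B)]$. Then every nonempty $T\subseteq V$ satisfies*

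$$\frac{\big(f(T)-(r-1)\lambda\big)_+^2}{\lambda\,\ell(T)}\ \le\ \langle\mathbf d,\boldsymbol\psi(T)\rangle\ \le\ \frac{f(T)}r.$$

The lemma explains the exponent. By the upper bound, sets of value at most $\lambda$ have $\langle\mathbf d,\boldsymbol\psi(T)\rangle\le\lambda/r$. By the lower bound, any set with this property and leverage $O(n)$ has value $O(r+\sqrt{n/r})\,\lambda$. The choice $r=1$ gives the classical $\sqrt n$, while $r\approx n^{1/3}$ balances the two terms.

We prove Lemma 4.2 and Theorem 4.1 in Appendix A. Appendix B bounds the size of the hypothesis and deduces Theorems 1.1 and 1.2. Theorem 1.3 is proved separately in Appendix C.

## 5 Conclusion

The optimal factor for learning and for sketching monotone submodular functions is $\tilde\Theta(n^{1/3})$. A short design controls the leverage of all low-value sets, and Shapley values computed from that design make the remaining problem linear. Two questions remain. A factor of $\log n$ still separates our upper bound from the lower bound of Balcan and Harvey. Also, our hypothesis need not be submodular, and we do not know whether an efficient proper learner can reach the same factor.

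## References

- A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. *SODA*, 2012.
- M.-F. Balcan, F. Constantin, S. Iwata, and L. Wang. Learning valuation functions. *COLT*, 2012.
- M.-F. Balcan and N. Harvey. Learning submodular functions. *STOC*, 2011. Full version: Submodular functions: learnability, structure, and optimization. *SIAM J. Comput.*, 2018.
- C. Chekuri, R. Ueltzen, and J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528, 2026.
- V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 1979.
- K. Cohavi and S. Dobzinski. Faster and simpler sketches of valuation functions. *ACM Trans. Algorithms*, 2017.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
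- V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.
- V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM J. Comput.*, 2016.
- M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.
- M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.
- E. Kalai and D. Samet. On weighted Shapley values. *Int. J. Game Theory*, 1987.
- D. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Math. Program.*, 1998.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.
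- C. Musco and R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. *ICLR*, 2025.
- G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
- L. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.
- Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.

## Appendix A: Proof of the Main Guarantee

We prove the two halves of Lemma 4.2 separately. Both use the notation of that lemma and a fixed nonempty $T\subseteq V$. We abbreviate $\psi_i=\psi_i(T)$ and $W_j=\omega(T\cap A_j)$.

**Lemma A.1 (Upper Bound).** $\langle\mathbf d,\boldsymbol\psi\rangle\le f(T)/r$.

*Proof.* Let $X_1,\dots,X_r$ be independent draws from the design, and take $B=X_1\cup\dots\cup X_{r-1}$. Consider the random game whose players are these draws:

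$$u(J)=f\Big(T\cap\bigcup_{j\in J}X_j\Big),\qquad J\subseteq[r].$$

Its Shapley values sum to $u([r])\le f(T)$. The draws are exchangeable, so the Shapley value of player $r$ has expectation at most $f(T)/r$.

By Equation 2, the marginal contribution of player $r$ is smallest when it arrives last. That contribution is therefore at most its Shapley value, which gives

$$\mathbb E\big[f(T\cap X_r\mid T\cap B)\big]\le\frac{f(T)}r. \tag{9}$$

For $i\in T\cap A_j$, Equation 2 and monotonicity give

$$f(i\mid B)\le f(i\mid T\cap B)\le f(T\cap A_j\mid T\cap B).$$

The weights $\omega_i/W_j$ sum to $1$ over each nonempty $T\cap A_j$. Hence, by Equation 5,

$$\langle\mathbf d,\boldsymbol\psi\rangle=\sum_j\mu_j\sum_{i\in T\cap A_j}\frac{\omega_i}{W_j}\,\mathbb E[f(i\mid B)]\ \le\ \sum_j\mu_j\,\mathbb E\big[f(T\cap A_j\mid T\cap B)\big].$$

Since $X_r$ is independent of $B$, the last sum is the left side of Equation 9. ∎

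**Lemma A.2 (Lower Bound).** $\big(f(T)-(r-1)\lambda\big)_+^2\le\lambda\,\ell(T)\,\langle\mathbf d,\boldsymbol\psi\rangle$.

*Proof.* Order $T$ arbitrarily and set $z_i=\mathbb E[f(i\mid B\cup T_{<i})]$ for $i\in T$. This vector has three properties.

1. By Equation 2, $0\le z_i\le d_i$.
2. By telescoping and subadditivity, $z(T)=\mathbb E[f(T\cup B)-f(B)]\ge f(T)-(r-1)\lambda$.
3. Since $z_i\le f(i\mid T_{<i})$, Equation 3 gives $z(T\cap A_j)\le f(T\cap A_j)\le\lambda$ for every $j$.

For $i\in T$, the Cauchy–Schwarz inequality and the choice $\omega_i=1/p_i^2$ give

$$p_i^2=\Big(\sum_{j:\,i\in A_j}\mu_j\Big)^2\le\Big(\sum_{j:\,i\in A_j}\frac{\mu_j}{W_j}\Big)\Big(\sum_{j:\,i\in A_j}\mu_jW_j\Big)=p_i^2\,\psi_i\sum_{j:\,i\in A_j}\mu_jW_j.$$

Thus $1/\psi_i\le\sum_{j:\,i\in A_j}\mu_jW_j$. Multiplying by $z_i$, summing over $i$, and using property 3, we obtain

$$\sum_{i\in T}\frac{z_i}{\psi_i}\ \le\ \sum_j\mu_jW_j\,z(T\cap A_j)\ \le\ \lambda\sum_j\mu_jW_j\ =\ \lambda\sum_{i\in T}p_i\omega_i\ =\ \lambda\,\ell(T).$$

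A second application of Cauchy–Schwarz, with property 1, gives

$$z(T)^2\le\Big(\sum_{i\in T}z_i\psi_i\Big)\Big(\sum_{i\in T}\frac{z_i}{\psi_i}\Big)\le\langle\mathbf d,\boldsymbol\psi\rangle\,\lambda\,\ell(T).$$

The claim follows from property 2 and $z(T)\ge0$. ∎

Together, these two lemmas prove Lemma 4.2.

*Proof of Theorem 4.1.* Monotonicity gives $f(\{i\})\le a_i$ for every item. If $a_{\max}(S)\le\lambda$, then each item of $S\setminus V_\lambda$ has $a_i\le\lambda/n$. By subadditivity,

$$f(S)-\lambda\le f(S\cap V_\lambda)\le f(S)\qquad\text{whenever } a_{\max}(S)\le\lambda. \tag{10}$$

*Feasibility.* Every set in the design at scale $\lambda$ is contained in an example of value at most $\lambda$, so Lemma 4.2 applies. Its vector $\mathbf d$ satisfies $0\le d_i\le f(\{i\})\le\lambda$ on $V_\lambda$. Combining the lemma with Equation 10 shows that $\mathbf d$ satisfies Equation 6.

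Now fix $S\in\mathcal F$. If $f(S)=0$, then $a_{\max}(S)=0$ and $h(S)=0$, as required. Otherwise $0<a_{\max}(S)<\infty$, by subadditivity and because $S\in\mathcal F$.

*The hypothesis does not overestimate.* Let $\lambda$ be the smallest power of two with $\lambda\ge f(S)$. Then $a_{\max}(S)\le\lambda$, and $T=S\cap V_\lambda$ is either empty or a member of $\mathcal L_\lambda$. In the second case, Lemma 3.1 gives $\ell_\lambda(T)\le L$. The features sum to at most $1$, so the rounding in Step 3c raises the inner product by at most $\lambda/r$. Equation 6 then gives $\langle\mathbf d_\lambda,\boldsymbol\psi_\lambda(T)\rangle\le2\lambda/r$. In both cases $S$ passes at $\lambda$, so $h(S)\le\lambda/2<f(S)$.

*The hypothesis does not underestimate by much.* Let $\lambda=2h(S)$, so that $S$ passes at $\lambda$, and let $T=S\cap V_\lambda$. If $T$ is empty, Equation 10 gives $f(S)\le\lambda$. Otherwise, the lower bound in Equation 6 still holds after rounding up. Together with Equation 7, it gives

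$$(f(S)-r\lambda)_+^2\le\lambda\cdot L\cdot\frac{2\lambda}r.$$

Write $\rho=(L/2)^{1/3}\ge1$, so that $\rho\le r\le2\rho$. In both cases,

$$f(S)\le\big(r+\sqrt{2L/r}\,\big)\lambda\le(2\rho+2\rho)\lambda=8\rho\,h(S).\qquad∎$$

## Appendix B: Sample Complexity and Sketch Size

*Proof of Theorem 1.1.* Run Algorithm 1 on the $m$ examples with exchange designs, so that $L=2n$. Call a hypothesis *correct* on $S$ if $h(S)\le f(S)\le8n^{1/3}h(S)$. By Theorem 4.1, the output is correct on every example. We now apply the compression argument of Littlestone and Warmuth (1986).

The output is determined by the following data:

- For each item $i$, one bit saying whether $a_i$ is finite and, if so, the labeled example that defines it. These determine all the sets $V_\lambda$.
- For each scale, the $2|V_\lambda|$ examples that form its design.
- For each scale, $|V_\lambda|$ integers in $\{0,\dots,r\}$ that specify $\mathbf d_\lambda$.
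- One more bit and example for the label of $\emptyset$, if it appears.

By Equation 8, after padding, this is a sequence of $q=O(n\log n)$ examples and a string of $b=O(n\log^2n)$ bits. Let invalid descriptions represent the zero function.

Fix a sequence of $q$ sample positions and a bit string. The hypothesis they describe is independent of the examples in the other positions, of which there are at least $m-q$. Hence the probability that it is correct on all of those examples, yet incorrect on more than an $\epsilon$ fraction of $\mathcal D$, is at most $e^{-\epsilon(m-q)}$.

By a union bound, the output violates Equation 1 with probability at most $m^q\,2^b\,e^{-\epsilon(m-q)}$. This is at most $\delta$ for a suitable

$$m=O\!\left(\frac{q\log(q/\epsilon)+b+\log(1/\delta)}\epsilon\right),$$

which is the stated bound. The running time was established in Section 3.2. ∎

*Proof of Theorem 1.2.* Run Algorithm 1 on $\mathcal F=2^{[n]}$. The numbers $a_i$ are then the rounded singleton values. Theorem 4.1 gives the factor $8n^{1/3}$ with exchange designs and $8(nH_n/2)^{1/3}$ with greedy designs.

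At scale $\lambda$, the vector $\mathbf d_\lambda$ takes $O(|V_\lambda|\log n)$ bits. An exchange design takes $2|V_\lambda|^2\le2n|V_\lambda|$ bits. A greedy design is a partition, so it takes $O(|V_\lambda|\log n)$ bits. Summing over the scales with Equation 8 gives both size bounds. ∎

## Appendix C: Sketching with Value Queries

This section proves Theorem 1.3. We may assume that $n$ exceeds a large constant, since otherwise we can query every set.

For $y>0$, define the truncated game

$$f_y(S)=\min_{U\subseteq S}\big(f(U)+y\,|S\setminus U|\big).$$

This function is monotone and submodular (Edmonds, 1970), and $f_y(S)\le\min(f(S),y|S|)$. Evaluating it is a submodular minimization problem, which takes polynomial time (Grötschel et al., 1981).

Let $Y$ be the set of powers of two that lie in $[f(\{i\})/(4n),f(\{i\})]$ for some $i$. Then $|Y|\le n(\log_2n+3)$. For each $y\in Y$, the algorithm draws $3n^2$ uniformly random orderings of $[n]$ and stores their marginal vectors $\mathbf g$ in the game $f_y$. Averaging these vectors would estimate the Shapley value of $f_y$. We take their maximum instead:

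$$h(S)=\max\Big(\max_{i\in S}f(\{i\}),\ \max_{\mathbf g}g(S)\Big),\qquad h(\emptyset)=0.$$

The function $h$ is monotone, and $h\le f$ by Equation 3.

Call a set $T$ *$y$-flat* if $f(U)\ge y|U|$ for all $U\subseteq T$. Such a set has $f_y(T)=y|T|$. Let $\gamma=\sqrt{n/\ln n}$.

**Lemma C.1.** *With probability at least $1-2^{-n}$, the following holds for every $y\in Y$ and every $y$-flat set $T$ whose size $s$ is a power of two. With $\theta=s/\sqrt{n\ln n}$,*

$$ys\le96\,\gamma\,\min\big(\sqrt\theta,\,1/\theta\big)\,h(T). \tag{11}$$

*Proof.* Fix $y$ and $T$. It suffices to show that one random ordering ensures Equation 11 with probability at least $1/n$. All $3n^2$ orderings then fail with probability at most $e^{-3n}$, and a union bound over the at most $2^n|Y|$ pairs finishes the proof.

Reveal the ordering one item at a time. Before each of the first $s/2$ steps, the revealed prefix $R$ has $f_y(R)\le ys/2$. By Equation 2,

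$$\sum_{i\in T\setminus R}f_y(i\mid R)\ \ge\ f_y(T)-f_y(R)\ \ge\ \frac{ys}2. \tag{12}$$

*Case $\theta\ge1$.* Each of these steps adds at least $ys/(2n)$ to $g(T)$ in expectation, so $\mathbb E[g(T)]\ge ys^2/(4n)$. Since $g(T)\le ys$, the event $g(T)\ge ys^2/(8n)$ has probability at least $s/(8n)\ge1/n$. On this event, $ys\le(8n/s)\,h(T)=(8\gamma/\theta)\,h(T)$.

*Case $\theta<1$.* Let $\kappa=\sqrt\theta\,\ln(n)/12$. Equation 11 is equivalent to $h(T)\ge\kappa y/8$. If $\kappa<1$, this holds because $h(T)\ge y$. Otherwise let $k=\lfloor\kappa\rfloor$. In this case $\theta\ge144/\ln^2n$, so $s\ge2k$ for large $n$.

Call a step a *success* if it reveals an item of $T$ with marginal value at least $y/4$. Each term in Equation 12 is at most $y$, so at least $s/3$ terms are at least $y/4$. Whatever the history, each of the first $s/2$ steps is therefore a success with probability at least $s/(3n)$.

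Divide these steps into $k$ consecutive groups of at least $s/(4k)$ steps. Conditioned on the earlier groups, each group contains a success with probability at least

$$1-\exp\Big(-\frac{s^2}{12kn}\Big)\ \ge\ 1-\exp(-\theta^{3/2})\ \ge\ \frac{\theta^{3/2}}2.$$

We have $\sqrt\theta\,\ln(2\theta^{-3/2})\le\ln2+3/e<2$. So all the groups contain a success with probability at least $(\theta^{3/2}/2)^\kappa\ge n^{-1/6}$. On this event, $g(T)\ge ky/4\ge\kappa y/8$. ∎

*Proof of Theorem 1.3.* Assume the event of Lemma C.1, and fix $S$ with $f(S)>0$. Take any marginal vector of $f$ on $S$. Let $x_1\ge\dots\ge x_t$ be those of its entries that are at least $f(S)/(2n)$. They sum to at least $f(S)/2$.

For each $s\in\{1,2,4,\dots\}$ with $s\le t$, let $y_s$ be $x_s$ rounded down to a power of two. If $x_s$ belongs to item $i$, then

$$\frac{f(\{i\})}{4n}\le\frac{f(S)}{4n}\le y_s\le f(\{i\}),$$

so $y_s\in Y$. By Equation 3, the items carrying $x_1,\dots,x_s$ form a $y_s$-flat subset of $S$. Write $\theta_s=s/\sqrt{n\ln n}$. Lemma C.1 and the monotonicity of $h$ give

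$$\frac{f(S)}2\ \le\ \sum_ss\,x_s\ \le\ 2\sum_ss\,y_s\ \le\ 192\,\gamma\,h(S)\sum_s\min\big(\sqrt{\theta_s},\,1/\theta_s\big),$$

where each sum runs over these values of $s$. The last sum splits into two geometric series and is less than $6$. Hence $f(S)=O(\sqrt{n/\log n})\,h(S)$ for every $S$. ∎
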